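# Query-driven PAC-Learning of Proofs by Cases from Imperfect Premises

Claude

*Autonomous unpublished manuscript*

## Abstract

Juba (2019) showed that an oblivious backward proof search can learn its missing premises from partially observed examples, provided that some sufficient set of premises is perfectly valid. We remove this proviso. If the query follows from premises that are jointly violated with probability $\beta$, we find an explicit proof by cases whose premise is violated with probability at most $\beta+\epsilon$, using the search algorithm as a black box. For fixed $\epsilon$, the overhead is $2^{O(\sqrt B)}$ for $B$-bit proofs. When each premise mentions at most a constant number $w$ of the $N$ atoms, it is $2^{\tilde O(N^{w/(w+1)})}$, however long the proofs are. At $\beta=0$ we recover Juba's theorem. Both exponents are optimal for black-box methods, the second up to a logarithmic factor, and without cases the overhead is $2^{\Omega(B)}$.

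## 1 Introduction

A knowledge base learned from data will contain rules that are sometimes wrong. PAC-Semantics [Valiant, 2000] accommodates such rules by measuring the probability that a formula holds in a scene drawn from an unknown distribution. In this semantics, learning can wait until a query arrives. Building on Khardon and Roth [1997], Juba [2013] answered queries directly from partially observed examples. That method tolerates imperfect rules, but it does not say which rules it relied on.

Juba [2019] made the rules explicit. His main theorem turns any oblivious backward search algorithm for $B$-bit proofs into one that returns a proof from $(1-\epsilon)$-valid learned premises. It uses $O(\frac{1}{\epsilon\eta}(B+\log\frac1\delta))$ examples, where $\eta$ measures how often counterexamples are visible. Ge and Juba [2026] extended the approach to lifted treelike resolution.

Both results promise a proof only if some sufficient set of premises is *perfectly* valid. A single counterexample eliminates a premise, so the guarantees do not cover rules with exceptions. Nor do they cover a query that follows from $p$ in some scenes and from $q$ in the others. Juba [2019] notes the second limitation. He poses the first as a main open direction, asking how well one can approximate the largest frequency with which the premises of a proof are jointly witnessed.

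In this work we remove both limitations by returning a *proof by cases*: a list of ordinary proofs of the query, such that in most scenes the premises of at least one of them hold. Suppose that some proof with $r$ cases has a premise that is violated with probability $\beta$. We achieve $\beta+\epsilon$. With $\lambda=\ln(r(1+\beta/\epsilon))$, the overhead beyond polynomial factors is

- $\exp(O(\lambda+\sqrt{B\lambda}))$ in general (Theorem 7), and
- $n^{O(1+\lambda+N^{w/(w+1)}\lambda^{1/(w+1)})}$ if there are $n$ candidate premises, each on at most $w$ of $N$ atoms (Theorem 9).

The second bound holds for every search algorithm, oblivious or not. The case $\lambda=0$ is Juba's theorem. For constant $\lambda>0$, the time, the sample size and the number of cases are subexponential rather than polynomial. We show that for black-box methods both this running time and the use of cases are unavoidable (Theorem 12). For such methods, this answers Juba's question: approximation within a factor $\alpha$ costs $2^{\Theta(B/\alpha)}$ with one proof and $2^{\Theta(\sqrt{B/\alpha})}$ with cases.

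Our problem resembles reliable agnostic learning [Kalai et al., 2012], where errors of one kind are forbidden. The exponent $w/(w+1)$ arises there through polynomial approximation [Ambainis, 2007; Kanade and Thaler, 2014; Sherstov, 2018], but that method produces a polynomial, which supplies neither premises nor a proof. Closer in form are the abduced explanations of Juba et al. [2018], whose cases have constant size, and the $2^{\tilde O(\sqrt N)}$-time proper DNF learner of Alekhnovich et al. [2008].

Our general bound combines the clean subsamples of Kearns and Li [1993] with Occam's razor [Blumer et al., 1987], applied at very low coverage as in dependent random choice [Fox and Sudakov, 2011]. Alman et al. [2026] likewise amplify a weak learner of advantage $2^{-\tilde O(\sqrt N)}$, for functions of halfspaces. Our bound for local premises adapts ideas from the container method [Kleitman and Winston, 1982], in particular the random-subset potential of Campos and Samotij [2024]. Its case $w=1$ is related to the disjointness protocol of Babai et al. [1986].

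## 2 Problem formulation

We first recall learning from obscured scenes and define a loss that treats the credulous and skeptical strategies together. We then state what we require of a search algorithm, and check that oblivious backward search meets the requirement.

### 2.1 Imperfect premises in PAC-Semantics

Formulas are built from ground atoms by negation and threshold connectives $[\sum_i c_i\psi_i\ge b]$, which include AND and OR. A *scene* is a truth assignment, and $D$ is an arbitrary distribution on scenes. A formula is *$(1-\epsilon)$-valid* if it is true with probability at least $1-\epsilon$. A *masking process* $M$ replaces some values of a scene by $*$, at random and possibly depending on the scene. The result is an *obscured scene*. Our examples are independent obscured scenes drawn from $M(D)$.

**Definition 1 (Witnessing and concealment [Michael, 2010; Juba, 2019]).** An atom is *witnessed* in an obscured scene if its value is not $*$. A negation is witnessed if its argument is. A threshold formula is witnessed true (false) if its inequality holds (fails) however Boolean values are given to its unwitnessed arguments. The process $M$ is *$(1-\eta)$-concealing* for a class of formulas if every $\psi$ in the class has $\Pr[\psi\text{ is witnessed false}]\ge\eta\Pr[\psi\text{ is false}]$.

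Witnessing can be decided in linear time and depends only on the atoms that the formula mentions. A witnessed value agrees with the value in the underlying scene.

**Definition 2 (Violation and loss).** In the *credulous reading*, an obscured scene $\rho$ *violates* $\psi$ if $\psi$ is witnessed false in $\rho$. In the *skeptical reading*, $\rho$ violates $\psi$ unless $\psi$ is witnessed true. We put $\mathrm{loss}(\psi)=\Pr_{\rho\sim M(D)}[\rho\text{ violates }\psi]$. A set of formulas *covers* $\rho$ if $\rho$ violates none of its members. The loss of a set is the loss of its conjunction.

Our theorems hold in either reading. The loss controls validity through

$$\Pr[\psi\text{ is false}]\le \mathrm{loss}(\psi)/\eta. \tag{1}$$

In the skeptical reading, (1) always holds with $\eta=1$. In the credulous reading, (1) is the definition of concealment, and every $(1-\beta)$-valid formula has loss at most $\beta$.

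Fix a query $\varphi$, a knowledge base $KB$, and a set $\mathcal P$ of proofs in a sound logic. Let $\Phi$ be the set of *candidates*, the formulas that may be added as hypotheses. Let $N$ be the number of atoms that occur in candidates. The query and $KB$ may mention other atoms as well.

**Definition 3 (Proof by cases).** A set $Y\subseteq\Phi$ is *sufficient* if $\mathcal P$ contains a proof of $\varphi$ whose hypotheses lie in $KB\cup Y$. A *proof by $L$ cases* is a list of sufficient sets $Y_1,\dots,Y_L$, each with such a proof. Its *premise* is $F=\bigvee_j\bigwedge Y_j$, and its loss is $\mathrm{loss}(F)$.

In both readings, $\rho$ violates $F$ exactly when no $Y_j$ covers $\rho$. By soundness, $[KB\Rightarrow\varphi]$ is true whenever $F$ is.

**Example 4.** Let $KB=\{p\Rightarrow\varphi,\ q\Rightarrow\varphi\}$ and $\Phi=\{p,q\}$. Suppose that $p$ and $q$ are always observed, and that a fair coin decides which one of them is true. Every sufficient set has loss at least $1/2$, but the two cases $\{p\}$ and $\{q\}$ together have loss $0$. This is essentially Juba's example of a valid query that his theorem misses.

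### 2.2 A model of proof search algorithms

**Definition 5 (Prover).** A *prover* with parameters $T\ge N$ and $B\ge1$ is a deterministic algorithm with a membership oracle for a set $U\subseteq\Phi$, such that:

- within $T$ steps it returns either Fail, or a set $Y\subseteq U$ and a proof in $\mathcal P$ of $\varphi$ from $KB\cup Y$;
- it does not return Fail if $U$ is sufficient;
- over all $U$, it returns at most $2^B$ different sets $Y$.

If proofs have $B$-bit encodings, we let $Y$ be the candidates used in the proof, and the last condition holds. For a multiset $R$ of obscured scenes, let $U(R)$ be the set of candidates that no member of $R$ violates. A call to the prover on $U(R)$ can be simulated in time $O((1+|R|)T)$, and any set it returns covers all of $R$.

If $\Phi$ is an explicit list of $n$ formulas, then *every* search algorithm for $\mathcal P$ gives a prover with $B\le n$: read off $U$, and run the algorithm on $KB\cup U$. In this case we take $T$ to be at least the size of the list.

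#### An example: oblivious backward search

An oblivious backward search algorithm [Juba, 2019] explores a graph of subgoals, and has two properties. Enlarging the knowledge base only causes it to skip vertices. Moreover, the proof it extracts from a graph is unaffected by adding formulas that label no vertex of that graph.

Let $T_0(|KB|)$ bound its running time, and run it once on $KB$ alone. If this finds a proof, we are done. Otherwise let $\Phi_0$ be the set of candidates that labeled a vertex. By the two properties, the proof found from $KB\cup H$ is also a proof from $KB\cup(H\cap\Phi_0)$. So $H\cap\Phi_0$ is sufficient whenever $H$ is. Running the algorithm on $KB\cup(U\cap\Phi_0)$ is therefore a prover, with $T=O(N+T_0(|KB|+T_0(|KB|)))$.

## 3 Query-driven learning of proofs by cases

It is expensive to find one proof that covers nearly as many examples as the best proof does. We show that it is much cheaper to find a proof that covers a small fraction of them. We then remove those examples and repeat.

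**Definition 6 (Weak search).** Let $\Lambda>0$ and $K\ge1$. A *$(\Lambda,K)$-weak search* is a randomized procedure that takes a nonempty multiset $S$ of obscured scenes and calls the prover once. If some sufficient set covers at least $e^{-\Lambda}|S|$ members of $S$, then with probability at least $1/K$ the call must return a set covering at least $|S|/K$ members.

**Algorithm 1: Covering by proofs**

```
S ← m fresh examples;  Π ← empty list
for at most L rounds, while |S| > (β + ε/2)m:
    run the weak search on S independently ⌈K ln(8L)⌉ times
    if some run returned a proof:
        append to Π the one whose set Y covers the most of S
        delete from S the examples that Y covers
if |S| ≤ (β + ε/2)m return Π, else return Fail
```

**Theorem 7.** *Suppose we are given a prover with parameters $T$ and $B$, an integer $r\ge1$, and $\beta\ge0$ and $\epsilon,\delta\in(0,1)$ with $\beta+\epsilon<1$. Put $\lambda=\ln(r(1+\beta/\epsilon))$. There is an algorithm that, for every $D$ and $M$, with probability at least $1-\delta$,*

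- *returns either Fail or a proof by cases of loss at most $\beta+\epsilon$, and*
- *does not return Fail if some proof by at most $r$ cases has loss at most $\beta$.*

*It returns at most $\lceil K\ln(2/\epsilon)\rceil$ cases, uses $\mathrm{poly}(K,B,\frac1\epsilon,\log\frac1\delta)$ examples, and runs in time $T\cdot\mathrm{poly}(K,B,\frac1\epsilon,\log\frac1\delta)$, where*

$$K=\exp\big(O(1+\lambda+\sqrt{B\lambda})\big).$$

*If $\lambda=0$, it uses one case, one call to the prover, and $\lceil\frac1\epsilon(B+\ln\frac1\delta)\rceil$ examples.*

To compare this with Juba's theorem, take the credulous reading and let $M$ be $(1-\eta)$-concealing for the premises that may be returned. Put $\epsilon'=(\beta+\epsilon)/\eta$. By (1), with probability $1-\delta$ the algorithm returns Fail if $[KB\Rightarrow\varphi]$ is not $(1-\epsilon')$-valid. It returns a proof from a $(1-\epsilon')$-valid premise if some proof by $r$ cases has a $(1-\beta)$-valid premise. For $r=1$ and $\beta=0$, this is Juba's guarantee with his sample size, and concealment is applied only to conjunctions, as in his proof. For $\lambda>0$ it is applied to disjunctions of conjunctions, a point we return to in Section 3.2. The skeptical reading needs no assumption on $M$.

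**Proof:** If $\lambda=0$, we use Juba's argument. Call the prover on $U(S)$ for the whole sample $S$. A sufficient set of loss $0$ lies in $U(S)$ with probability $1$. The probability that one of the $2^B$ possible outputs has loss above $\epsilon$ and still covers $S$ is at most $2^Be^{-\epsilon|S|}\le\delta$.

From now on let $\lambda>0$ and $\Lambda=8\lambda$.

*A weak search.* Put $\kappa=\sqrt{(B+1)\Lambda}$ and $t=\lceil\min\{B+1,\sqrt{(B+1)/\Lambda}\}\rceil$, so that

$$\Lambda t\le\kappa+\Lambda\qquad\text{and}\qquad (B+1)/t\le\max\{1,\kappa\}.$$

Draw a multiset $R$ of $t$ independent uniform members of $S$, and call the prover on $U(R)$.

Suppose that a sufficient set $H$ covers a part $\Gamma$ of $S$ with $|\Gamma|\ge e^{-\Lambda}|S|$. With probability at least $e^{-\Lambda t}\ge e^{-\kappa-\Lambda}$, all the draws lie in $\Gamma$. Condition on this event. The draws are now independent and uniform in $\Gamma$. Also $H\subseteq U(R)$, so the prover returns a set that covers every draw.

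Let $\mu=2^{-(B+1)/t}\ge e^{-\kappa}/2$. A fixed set that covers less than a $\mu$ fraction of $\Gamma$ covers every draw with probability at most $\mu^t=2^{-B-1}$. By a union bound over the $2^B$ possible outputs, with conditional probability at least $1/2$ the returned set covers at least $\mu|\Gamma|$ examples. Thus we have a $(\Lambda,K)$-weak search with $K=2e^{\kappa+\Lambda}$.

*From weak search to a cover.* The rest of the proof applies to any $(\Lambda,K)$-weak search. Put

$$L=\lceil K\ln(2/\epsilon)\rceil,\qquad J=\lceil4\ln(2/\delta)\rceil,\qquad m=\Big\lceil\frac{24}{\epsilon^2}\Big((B+1)L+\ln\frac{2J}{\delta}\Big)\Big\rceil.$$

Run Algorithm 1 independently $J$ times. Return the first answer other than Fail, and Fail if there is none.

At most $(2^B+1)^L\le2^{(B+1)L}$ premises can be returned. By Hoeffding's inequality, a fixed premise of loss above $\beta+\epsilon$ is violated by at most $(\beta+\epsilon/2)m$ examples with probability at most $e^{-m\epsilon^2/2}$. A union bound over premises and runs gives the first guarantee, except with probability $\delta/2$.

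Now suppose that the cases $H_1,\dots,H_r$ have loss at most $\beta$. In one run, let $\hat\beta$ be the fraction of the $m$ examples that none of them covers. Markov's inequality gives $\Pr[\hat\beta>2\beta]\le1/2$. Hoeffding's gives $\Pr[\hat\beta>\beta+\epsilon/4]\le e^{-m\epsilon^2/8}\le1/8$. Suppose that neither event occurs. As long as $|S|>(\beta+\epsilon/2)m$, the fraction of $S$ covered by some $H_j$ is at least

$$\gamma=1-\frac{\min\{2\beta,\ \beta+\epsilon/4\}}{\beta+\epsilon/2}.$$

If $\beta\le\epsilon/4$ then $1/\gamma=1+2\beta/(\epsilon/2-\beta)$, and otherwise $1/\gamma=2+4\beta/\epsilon$. In both cases $1/\gamma\le1+8\beta/\epsilon\le(1+\beta/\epsilon)^8$. Hence some single $H_j$ covers at least a fraction $\gamma/r\ge e^{-\Lambda}$ of $S$.

Each round therefore deletes at least a $1/K$ fraction of $S$, except with probability $1/(8L)$. After $L$ such rounds we would have $|S|\le e^{-L/K}m\le\epsilon m/2$. So each run returns a proof with probability at least $1-\frac12-\frac18-\frac18=\frac14$, and all $J$ runs return Fail with probability at most $\delta/2$.

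Finally, there are at most $JL\lceil K\ln(8L)\rceil$ calls. Simulating one call and evaluating its output on $S$ takes time $O(mT)$. ∎

#### Example: chaining

For chaining with learned facts, $\Phi$ consists of the $N$ atoms and $B=N$. Thus we come within $\epsilon$ of the best sufficient set of facts with overhead $2^{O(\sqrt N)}$, for any fixed $\epsilon$. We compete with all proofs by polynomially many cases with overhead $2^{O(\sqrt{N\log N})}$.

For any prover, we can also ask for loss $\alpha\beta$ with $\alpha\ge2$. Taking $r=1$ and $\epsilon=(\alpha-1)\beta$ gives $\lambda\le2/\alpha$, so $K=\exp(O(1+\sqrt{B/\alpha}))$. This is polynomial for $\alpha=B/\log^2B$.

### 3.1 Query-driven learning with local premises

When the candidates are all the clauses of width $w$, the parameter $B$ can have order $N^w$. Already for $w=2$, Theorem 7 may then be no better than giving a separate case to each of the $3^N$ obscured scenes. We now construct a different weak search, which is subexponential in $N$ for every fixed $w$.

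In this subsection, $\Phi$ is an explicit list of $n\ge2$ formulas, each mentioning at most $w\ge1$ atoms. For a multiset $R$ of obscured scenes, let $R_h$ be the part of $R$ that violates $h$. Fix $\tau\in(0,1]$ and put $\theta=\tau^w/2$. We say that $h$ is *rare in $R$* if $0<|R_h|\le\theta|R|$.

Algorithm 2 discards examples until the candidates that are never violated form a sufficient set. By default, it discards the examples that violate a rare candidate. An advice string tells it when to keep those examples instead, and which frequently violated candidates are needed for the proof. We will show that short advice suffices, so that it can be guessed.

**Algorithm 2: Splitting on rare candidates**

```
input: a multiset S, and an advice string of candidates
R ← S
loop:
    if some candidate is rare in R:
        h ← the first rare candidate in the list Φ
        if h is the next unread advice symbol:  read it;  R ← R_h
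        else:  R ← R \ R_h
    else if unread advice remains:
        read the next symbol g;  R ← R \ R_g
    else:
        return the answer of the prover on U(R)
```

After a split on $h$, either all or none of $R$ violates $h$, so $h$ is never rare again. With $d$ symbols of advice, $R$ is therefore updated at most $n+d$ times.

The analysis uses a potential that the algorithm never computes. Let $I$ contain each of the $N$ atoms independently with probability $\tau$. Let $R[I]$ be the set of distinct restrictions to $I$ of members of $R$, and define

$$Z(R)=\mathbf E_I\,\big|R[I]\big|.$$

**Lemma 8.** *The function $Z$ is monotone under inclusion, and $1\le Z(R)\le e^{2\tau N}$ for nonempty $R$. For every candidate $h$,*

$$Z(R)\ \ge\ Z(R\setminus R_h)+\tau^wZ(R_h).$$

**Proof:** Monotonicity and the lower bound are immediate, and $Z(R)\le\mathbf E\,3^{|I|}=(1+2\tau)^N\le e^{2\tau N}$.

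Let $V$ be the set of atoms of $h$. If $V\subseteq I$, then the restriction of an example to $I$ determines whether it violates $h$. In that case $R_h[I]$ and $(R\setminus R_h)[I]$ are disjoint. So for every $I$,

$$|R[I]|\ \ge\ |(R\setminus R_h)[I]|+\mathbf 1[V\subseteq I]\cdot|R_h[I]|.$$

Conditioned on $V\subseteq I$, the set $I$ has the unconditioned distribution of $I\cup V$. The last term therefore has expectation $\tau^{|V|}\,\mathbf E|R_h[I\cup V]|\ge\tau^wZ(R_h)$. ∎

**Theorem 9.** *Let $\Phi$ be an explicit list of $n\ge2$ formulas, each on at most $w$ of the $N$ atoms. For every prover, the conclusions of Theorem 7 also hold with*

$$K=n^{O\left(1+\lambda+N^{w/(w+1)}\lambda^{1/(w+1)}\right)},$$

*where the implied constant is absolute.*

**Proof:** We may assume $\lambda>0$. Put $\Lambda=8\lambda$ and

$$\tau=\min\{1,(\Lambda/N)^{1/(w+1)}\},\qquad\Delta=\max\{\Lambda,\ N^{w/(w+1)}\Lambda^{1/(w+1)}\},\qquad d=\lfloor13\Delta\rfloor.$$

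Then $\tau N\le\Delta$ and $\Lambda\tau^{-w}\le\Delta$. Run Algorithm 2 with advice chosen uniformly from the strings of at most $d$ candidates. There are at most $(n+1)^d$ such strings. We claim that this is a $(\Lambda,K)$-weak search for $K=2e^\Lambda(n+1)^{d+1}$. One run takes time $O((n+d)|S|T)$, so the theorem will follow from the second part of the proof of Theorem 7.

Let $H$ be a sufficient set that covers at least an $e^{-\Lambda}$ fraction of $S$. Call the examples that it covers *good*.

*Traces.* Define the *trace* of an example $\rho\in S$ by starting from $R=S$ and repeating the following step.

1. If some candidate is rare in $R$, let $h$ be the first one. Replace $R$ by whichever of $R_h$ and $R\setminus R_h$ contains $\rho$. If this is $R_h$, call the step a *surprise* and record $h$.
2. Otherwise, if some member of $H$ is violated in $R$, let $g$ be the first one. If $\rho\in R_g$, replace $R$ by $R_g$ and *abort*. If not, replace $R$ by $R\setminus R_g$, call the step a *filter*, and record $g$.
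3. Otherwise, stop.

Every step that continues the trace shrinks $R$, so the trace is finite. Let $s$ and $f$ count its surprises and filters. The trace of a good example never aborts, so it stops with $\rho\in R$ and $H\subseteq U(R)$.

Now let $\rho$ be uniform in all of $S$. The examples that share a given initial segment of a trace are exactly the members of the current $R$. Hence, conditioned on the trace so far, $\rho$ is uniform in $R$.

*There are few surprises.* We show that $2^sZ(R)$ is a supermartingale. In a step of type 1, put $p=|R_h|/|R|\le\tau^w/2$. By Lemma 8,

$$2p\,Z(R_h)+(1-p)\,Z(R\setminus R_h)\ \le\ \tau^wZ(R_h)+Z(R\setminus R_h)\ \le\ Z(R).$$

A step of type 2 leaves $s$ unchanged and does not increase $Z(R)$. The final $R$ contains $\rho$, so it has $Z(R)\ge1$. At the end of the trace, therefore,

$$\mathbf E[2^s]\le Z(S)\le e^{2\tau N}. \tag{2}$$

*There are few filters.* In a step of type 2, the candidate $g$ is violated in $R$ but is not rare. So the trace aborts with probability more than $\theta$. Since $(1-\theta)e^\theta\le1$, the quantity $e^{\theta f}\cdot\mathbf 1[\text{not aborted}]$ is also a supermartingale. At the end of the trace,

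$$\mathbf E\big[e^{\theta f}\cdot\mathbf 1[\text{not aborted}]\big]\le1. \tag{3}$$

The example $\rho$ is good with probability at least $e^{-\Lambda}$. So (2) and (3) give $\mathbf E[2^s\mid\text{good}]\le e^{\Lambda+2\tau N}$ and $\mathbf E[e^{\theta f}\mid\text{good}]\le e^\Lambda$. By Jensen's inequality,

$$\mathbf E[s+f\mid\text{good}]\ \le\ \frac{\Lambda+2\tau N}{\ln2}+\frac\Lambda\theta\ \le\ \Big(\frac3{\ln2}+2\Big)\Delta\ <\ 6.5\,\Delta.$$

By Markov's inequality, at least half of the good examples record at most $d$ candidates.

*The record determines the trace.* Give Algorithm 2 the record of a good example as its advice. We check by induction that it follows that example's trace. At a surprise or a filter, the next advice symbol is the one recorded at that step, and the algorithm acts as the trace does. At any other step of type 1, the candidate $h$ is violated nowhere in $R$ afterwards. It is thus never recorded later, so it is not the next symbol, and the algorithm again acts as the trace does. When the trace stops, no candidate is rare and the advice is exhausted, so the algorithm calls the prover.

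By averaging, some string of at most $d$ candidates is the record of at least $e^{-\Lambda}|S|/(2(n+1)^d)$ good examples. We choose this string with probability at least $(n+1)^{-d}$. The final $R$ then contains all of these examples and satisfies $H\subseteq U(R)$. So the prover returns a set that covers them, as claimed. ∎

#### Example: bounded-width resolution and learned rules

Fix $w$, and let $\Phi$ consist of all clauses of width at most $w$, so that $n\le(2N+1)^w$. Saturation is a polynomial-time prover for width-$w$ resolution, including proofs that are not treelike. For polynomial $r$ and $1/\epsilon$, Theorem 9 has overhead $2^{\tilde O(N^{2/3})}$ at width two and $2^{\tilde O(N^{3/4})}$ at width three. The same bounds hold for forward chaining when $\Phi$ consists of the Horn rules on at most $w$ atoms. Thus the rules can be learned along with the facts.

### 3.2 Learning with concealment only for conjunctions

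In the credulous reading, we obtained validity by assuming concealment for disjunctions. An algorithm that accepts proofs by cases and rejects invalid queries needs some assumption of this kind.

**Example 10.** Let $\Phi=\{p,q\}$ and $\varphi=p\vee q$, with $KB$ empty. In the first setting, a fair coin makes exactly one atom false, and only that atom is shown. In the second, both atoms are false, and a fair coin picks one to show. Both processes are $\frac12$-concealing for conjunctions of candidates, and their examples have the same distribution. Yet $\varphi$ has a perfectly valid proof by two cases in the first setting, and is never true in the second.

Sometimes a good explanation is known to exist and we only wish to find one. Then concealment for conjunctions is enough, and few examples are needed.

**Theorem 11.** *Let $\Phi$ be an explicit list of $n\ge2$ candidates. Suppose that (1) holds for every conjunction of candidates, and that some sufficient set has loss at most $\beta$. Put $u=1+\sqrt{n\beta/(\eta\epsilon)}$. Using $O(\frac{n}{u\eta\epsilon}\log\frac n\delta)$ examples and $n^{O(u\log(2/\epsilon))}$ calls to the prover, we can find, with probability $1-\delta$, a proof by cases whose premise is $(1-\beta/\eta-\epsilon)$-valid.*

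For chaining with fixed positive $\beta,\eta,\epsilon,\delta$, this uses $O(\sqrt N\log N)$ examples and $2^{O(\sqrt N\log N)}$ calls. The assumption holds with $\eta=1/2$ when each fact is hidden by an independent fair coin.

**Proof:** Put $\theta=u\eta\epsilon/(8n)$ and $b=u\ln(2/\epsilon)$. For $G\subseteq\Phi$, let $p_G(h)$ be the probability that an example is covered by $G$ and violates $h$. Draw $\lceil3\theta^{-1}\ln(n/\delta)\rceil$ examples. Let $X_G$ be the set of candidates $h$ for which the empirical value of $p_G(h)$ is at most $2\theta$. For every $G$ with $|G|\le8u$ and every $W\subseteq X_G$ with $|W|\le b$, call the prover on $X_G\setminus W$. Return all the proofs found.

Let $H$ be sufficient with loss at most $\beta$. Start from $G=\emptyset$, and add to $G$ any $h\in H$ with $p_G(h)>\theta$ until there is none. Each addition raises the loss of $G$ by more than $\theta$, so $|G|\le\beta/\theta\le8u$. This $G$ does not depend on the sample. By Chernoff bounds and a union bound over the candidates, with probability $1-\delta$ the set $X=X_G$ contains $H$, and $p_G(h)\le4\theta$ for every $h\in X$. Fix such a sample.

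Call a scene *bad* if it falsifies a member of $H$, or more than $b$ members of $X$. For a scene that is not bad, let $W$ be the set of members of $X$ that it falsifies. Then $H\subseteq X\setminus W$, so the call on $X\setminus W$ returns a case that is true in the scene. It remains to bound $\Pr[\text{bad}]$.

Let $Y$ contain each member of $X$ independently with probability $1/u$. A fixed bad scene falsifies $\bigwedge(H\cup Y)$ with probability at least $1-(1-1/u)^b\ge1-\epsilon/2$. Also, an example covered by $H$ is covered by $G$, so

$$\mathbf E_Y\,\mathrm{loss}(H\cup Y)\ \le\ \beta+\frac1u\sum_{h\in X}p_G(h)\ \le\ \beta+\frac{\eta\epsilon}2.$$

Applying (1) to each $H\cup Y$ and averaging gives $(1-\epsilon/2)\Pr[\text{bad}]\le\beta/\eta+\epsilon/2$. Hence $\Pr[\text{bad}]\le\beta/\eta+\epsilon$. ∎

### 3.3 Limits of query-driven learning

A learner is *black-box* if it has access to $\mathcal P$ only by running the prover and answering its oracle questions. All of our learners are of this kind. The following bounds hold even when nothing is masked and the learner knows $D$.

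**Theorem 12.** *Let $w$ divide $N$, let $n=(N/w)^w$ and $1/n\le\beta\le1/4$, and put $k=\lfloor(\beta n)^{1/(w+1)}\rfloor$. There are a query and a list of $n$ clauses of width $w$ on $N$ atoms for which the following holds. Suppose that a black-box learner makes at most $Q$ calls to a polynomial-time prover. Suppose also that, whenever some sufficient set has loss at most $\beta$, it returns with probability at least $1/2$ a proof by at most $L$ cases of loss at most $1/2$. Then*

$$Q+L\ge2^{k-1}.$$

*If $L=1$, then $Q+1\ge2^{\lfloor\beta n\rfloor-1}$.*

For $r=1$ and $\epsilon=1/4$ we have $\lambda=\Theta(\beta)$. At $w=1$, where $B=n$, the first bound is $2^{\Omega(\sqrt{B\lambda})}$ and matches Theorem 7. For every fixed $w$, its exponent is within a factor $O(\log N)$ of the exponent in Theorem 9.

The second bound is $2^{\Omega(B\beta)}$, and it is also tight. Apply the sampling argument of Theorem 7 to $t=\lceil8(B+1)\rceil$ fresh examples. With probability at least $(1-\beta)^t/2$ it gives one proof of loss at most $\beta+1/8$, so it suffices to restart $2^{O(1+B\beta)}$ times and validate the results. Putting $\alpha=1/(2\beta)$ gives the two tradeoffs stated in the introduction.

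**Proof:** Divide the atoms into $w$ equal groups. Let $\Phi$ consist of the $n$ clauses with one positive literal from each group. Define $D_j$ by drawing $j$ independent uniform candidates, making their atoms false, and making all other atoms true. Under $D_j$,

$$\Pr[h\text{ is false}]\le j^w/n\quad(h\in\Phi),\qquad\quad\Pr\Big[\bigwedge Y\text{ is true}\Big]\le(1-|Y|/n)^j\quad(Y\subseteq\Phi). \tag{4}$$

The first bound holds because each atom is false with probability at most $jw/N$, and the groups are independent. The second holds because none of the drawn clauses may lie in $Y$.

Let $H$ be a uniformly random set of $i$ candidates. We take $(i,j)=(k,k)$ for the first claim and $(i,j)=(\lfloor\beta n\rfloor,1)$ for the second. In both cases $H$ has loss at most $ij^w/n\le\beta$ under $D_j$.

Let $KB$ be empty, and let $\varphi$ be the OR of all the atoms. Call a set of candidates *large* if it has more than $n/2$ members, and *small* otherwise. A proof lists a set $Y$ of hypotheses and weakens the first of them to $\varphi$. We admit it to $\mathcal P$ if $Y=H$ or $Y$ is large. The prover first reads all of $U$. If $U$ is large, it returns the proof from $U$. If $U$ is small and contains $H$, it returns the proof from $H$. Otherwise it returns Fail.

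Consider a reference run of the learner in which every call on a small set is answered by Fail, truncated to $Q$ calls and $L$ cases. This run is independent of $H$, and a fixed small set contains $H$ with probability at most $2^{-i}$. So, except with probability $(Q+L)2^{-i}$, no small set among its calls or cases contains $H$. In that event, the real run with the same examples and coins is identical to the reference run, and its cases are sufficient only if they are all large. By (4), its premise is then true with probability less than $L2^{-j}$.

Success with probability $1/2$ therefore requires $(Q+L)2^{-i}\ge1/2$ or $L>2^{j-1}$. Both claims follow. ∎

The set of proofs in Theorem 12 is artificial. The same exponent appears for a concrete logic, without the black-box restriction, if random linear codes are hard to decode. Let $\mathcal P_\oplus$ consist of the proofs that derive parity equations from hypotheses by modus ponens and then add these equations modulo 2. Gaussian elimination is a polynomial-time prover for $\mathcal P_\oplus$.

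**Proposition 13.** *Fix $w$ and $\beta$, and let $\Phi$, $n$ and $k$ be as in Theorem 12, with $n$ even and large. Suppose that a learner for $\mathcal P_\oplus$ runs in time $t\le2^{k/15}$ on knowledge bases and queries of polynomial size. Suppose that, whenever some sufficient set has loss at most $\beta$, it achieves loss at most $1/2$ with probability at least $1/2$. Then for uniform $A\in\mathbb F_2^{n/2\times n}$ and uniform $v\in\mathbb F_2^n$ of weight $k$, we can recover $v$ from $(A,Av)$ in time $t\cdot\mathrm{poly}(n)$ with probability $1/2-o(1)$.*

The known information set decoders take time $2^{\Omega(k)}$ on this problem [Canto Torres and Sendrier, 2016].

**Proof:** Index the columns $a_h$ of $A$ by $\Phi$, and introduce a vector $z$ of $n/2$ further atoms. Let $KB$ contain $h\Rightarrow[\langle a_h,z\rangle=0]$ for each $h\in\Phi$, and let the query be $[\langle Av,z\rangle=0]$. A set $Y$ is sufficient exactly when its columns span $Av$. Supply examples from $D_k$, with $z=0$ hidden. By (4), the support of $v$ is a sufficient set of loss at most $\beta$.

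If the learner succeeds, one of its at most $t$ cases $Y$ is true with probability at least $1/(2t)>(19/20)^k$. By (4), $|Y|<n/20$. Take the smallest returned case, and find $v'$ supported on it with $Av'=Av$. Then $v+v'$ lies in the kernel of $A$ and has weight at most $n/20+k\le n/10$. The kernel contains a nonzero vector of such weight with probability at most $2^{0.47n}2^{-n/2}=o(1)$. Otherwise $v'=v$. ∎

## 4 Directions for future work

The first question concerns sample size. Theorem 9 inspects very small parts of its sample, and so it uses subexponentially many examples. Theorem 11 uses polynomially many, but its exponent depends on the number of candidates rather than the number of atoms. We do not know whether both advantages can be had at once for $w\ge2$.

A second question concerns wide premises. Lemma 8 loses a factor $\tau^w$, so it says little about clauses of unbounded width, such as those at the leaves of treelike resolution proofs. It would be interesting to obtain loss $\beta+\epsilon$ for polynomial-size proofs of this kind in time $2^{N^{1-\Omega(1)}}$.

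Finally, our lower bounds leave room for algorithms that exploit a particular logic, such as chaining. Our proofs are also ground. Combining them with the lifted search of Ge and Juba [2026] might give proofs by cases from quantified rules that have exceptions.

## References

[Alekhnovich et al., 2008] M. Alekhnovich, M. Braverman, V. Feldman, A. Klivans, and T. Pitassi. The complexity of properly learning simple concept classes. *J. Comput. Syst. Sci.*, 74(1), 2008.

[Alman et al., 2026] J. Alman, S. Patel, and R. Servedio. Learning functions of halfspaces. arXiv:2603.08700, 2026.

[Ambainis, 2007] A. Ambainis. Quantum walk algorithm for element distinctness. *SIAM J. Comput.*, 37(1), 2007.

[Babai et al., 1986] L. Babai, P. Frankl, and J. Simon. Complexity classes in communication complexity theory. In *FOCS*, 1986.

[Blumer et al., 1987] A. Blumer, A. Ehrenfeucht, D. Haussler, and M. Warmuth. Occam's razor. *Inf. Process. Lett.*, 24(6), 1987.

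[Campos and Samotij, 2024] M. Campos and W. Samotij. Towards an optimal hypergraph container lemma. arXiv:2408.06617, 2024.

[Canto Torres and Sendrier, 2016] R. Canto Torres and N. Sendrier. Analysis of information set decoding for a sub-linear error weight. In *PQCrypto*, 2016.

[Fox and Sudakov, 2011] J. Fox and B. Sudakov. Dependent random choice. *Random Struct. Algorithms*, 38(1–2), 2011.

[Ge and Juba, 2026] L. Ge and B. Juba. Query-driven learning for lifted reasoning. arXiv:2610.34747, 2026.

[Juba, 2013] B. Juba. Implicit learning of common sense for reasoning. In *IJCAI*, 2013.

[Juba, 2019] B. Juba. Query-driven PAC-learning for reasoning. arXiv:1906.10118, 2019.

[Juba et al., 2018] B. Juba, Z. Li, and E. Miller. Learning abduction under partial observability. In *AAAI*, 2018.

[Kalai et al., 2012] A. T. Kalai, V. Kanade, and Y. Mansour. Reliable agnostic learning. *J. Comput. Syst. Sci.*, 78(5), 2012.

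[Kanade and Thaler, 2014] V. Kanade and J. Thaler. Distribution-independent reliable learning. In *COLT*, 2014.

[Kearns and Li, 1993] M. Kearns and M. Li. Learning in the presence of malicious errors. *SIAM J. Comput.*, 22(4), 1993.

[Khardon and Roth, 1997] R. Khardon and D. Roth. Learning to reason. *J. ACM*, 44(5), 1997.

[Kleitman and Winston, 1982] D. Kleitman and K. Winston. On the number of graphs without 4-cycles. *Discrete Math.*, 41(2), 1982.

[Michael, 2010] L. Michael. Partial observability and learnability. *Artif. Intell.*, 174(11), 2010.

[Sherstov, 2018] A. Sherstov. Algorithmic polynomials. In *STOC*, 2018.

[Valiant, 2000] L. Valiant. Robust logics. *Artif. Intell.*, 117(2), 2000.
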